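# Almost-linear Closure Graphs for Open Pits with Arbitrary Convex Slopes

Claude

*Autonomous unpublished manuscript*

We study the number of arcs needed to express the slope constraints of an open pit exactly as a maximum-closure problem. For a cubic model of $n$ blocks, the graph of immediate successors can have $\Omega(n^{4/3})$ arcs. We show that auxiliary nodes of weight zero reduce this to $n\cdot 2^{O(\sqrt{\log n\log\log n})}$. The bound holds for every convex slope cone that is common to all blocks and has wall angles bounded away from the vertical. No symmetry, smoothness, or rationality is assumed. We also prove limits on further improvement. The circular $45^\circ$ cone requires $\Omega(n\log n)$ arcs, and $n^{1+\Omega(1)}$ arcs if the auxiliary nodes form a fixed number of layers. If the cone may vary from block to block, however slightly, $\Omega(n^{4/3}/\log n)$ arcs can be necessary.

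**Keywords:** open-pit mining; maximum closure; slope constraints; auxiliary nodes; lower bounds

## 1. INTRODUCTION

Hochbaum [15] showed that a variant of the Lerchs–Grossmann algorithm [17] finds a maximum closure in $O(mn\log n)$ time on a graph with $n$ nodes and $m$ arcs. In the mining application, the graph is not part of the input. The input consists of block values and a slope requirement, and the graph is ours to choose. Hochbaum keeps $m$ small by using only arcs to immediate successors, and compares this choice with a denser bipartite formulation [15, Sections 1 and 2.5]. We ask how small $m$ can be.

The *blocks* are the $n=L^3$ points of $\{1,\dots,L\}^3$, with the third coordinate pointing up. A *profile* is a nonnegative, convex, positively homogeneous function $f(x,y)$. It prescribes a wall angle for each azimuth and defines the cone
$$C=\{(x,y,z): z\ge f(x,y)\}.$$
A *pit* is a set of blocks that contains, with each block $u$, all blocks of $u+C$.

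A directed graph on the blocks and any number of *auxiliary* nodes *represents* the model if a block $v$ is reachable from a block $u$ exactly when $v-u\in C$. Equivalently, its closed sets, restricted to the blocks, are exactly the pits. With weight zero on the auxiliary nodes, a maximum closure then gives an optimal pit for any block values.

**Problem Name:** *Slope Representation*
**Instance:** *A side length $L$ and a profile $f$.*
**Optimization Problem:** *Find a representing graph with as few arcs as possible.*

Our main result is that an almost-linear number of arcs suffices.

**Theorem 1.** *Fix $\kappa\ge1$. For every profile with $f(x,y)\le\kappa\max\{|x|,|y|\}$, there is a representing graph with $n\cdot2^{O(\sqrt{\log n\log\log n})}$ nodes and arcs. The implied constant depends only on $\kappa$.*

The profile may depend on $L$, and different parts of its boundary need bear no relation to each other. The construction nevertheless makes them share arcs.

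**Theorem 2.** *For $f(x,y)=\sqrt{x^2+y^2}$, a representing graph has*

*(i) $\Omega(n^{4/3})$ arcs if it has no auxiliary nodes;*

*(ii) $\Omega(n\log n)$ arcs in all cases;*

*(iii) $\Omega\big(n(L/\log L)^{1/(\lfloor t/2\rfloor+1)}\big)$ arcs if no path has more than $t$ consecutive auxiliary nodes.*

**Theorem 3.** *Suppose that each block has its own profile, which determines the cone above it. For every $\epsilon>0$, there is a choice of profiles between $\sqrt{x^2+y^2}$ and $(1+\epsilon)\sqrt{x^2+y^2}$ for which every graph whose closed sets restrict exactly to the pits has $\Omega(n^{4/3}/\log n)$ arcs.*

For $45^\circ$ slopes, the bound of [15] is of order at least $n^{7/3}\log n$ on the graph of immediate successors. On the graph of Theorem 1 it is $n^{2+o(1)}$, and no choice of graph brings it below order $n^2\log^2n$. For polynomially bounded integer block values, the almost-linear flow algorithm of [11] finds an optimal pit on our graph in $n^{1+o(1)}$ time. These times exclude building the graph, which is done once for a given geometry and which we do not analyze.

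Section 2 fixes notation, and Section 3 reviews related work. Theorem 1 is proved in Sections 4 and 5, and the lower bounds in Section 6.

## 2. PRELIMINARIES

### 2.1. Notation

Throughout, $L$ is sufficiently large, logarithms are to base 2, and implied constants depend only on $\kappa$. Let
$$\lambda=\lceil\log L\rceil,\qquad K=2^{\lceil\sqrt{\lambda\log\lambda}\rceil},\qquad\gamma=2^{-8}.$$

The *clearance* of $p=(x,y,z)$ is $e(p)=z-f(x,y)$. It is positively homogeneous and superadditive, and $p\in C$ if and only if $e(p)\ge0$.

We use three classical facts. The first two can be found in [14], and the third is due to Beneš [5].

**(F1)** A convex body $B=-B$ in $\mathbb R^3$ contains at least $\operatorname{vol}(B)/8$ integer points.

**(F2)** If such a body contains three linearly independent integer points, then $\operatorname{vol}(B)\ge4/3$ and $B$ contains $O(\operatorname{vol}B)$ integer points.

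**(F3)** Every permutation of $\{0,1\}^b$ is a composition of $2b-1$ *switches*, acting on bits $1,2,\dots,b,\dots,2,1$ in this order. A switch flips its bit or leaves it unchanged, as a function of the other bits.

### 2.2. Procedures as Graphs

We describe graphs by nondeterministic procedures. A procedure is a fixed sequence of instructions. An instruction may update the state, *guess* one of several successor states, or *reject*. The first instruction starts from a block and the last one produces a block.

The graph of the procedure has an auxiliary node for each intermediate time and state, and an arc for each permitted transition. Paths from block to block through auxiliary nodes are then the runs that do not reject. An instruction may use an arbitrary function of the state, since that function only determines which arcs are present. The size of the graph is governed by the numbers of instructions, states, and guesses.

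## 3. LITERATURE REVIEW

### 3.1. Small Graphs for a Given Relation

Without auxiliary nodes, the smallest graph for a partial order is its transitive reduction [1]. In mining this leads to the minimum search patterns of Caccetta and Giannini [9].

One layer of auxiliary nodes corresponds to replacing complete bipartite subgraphs by stars [13]. Cabello et al. [8] combine this device with fast flow algorithms for geometric matching problems. For unit disk graphs it can require size $\Omega(n^{4/3})$ [10]. The case $t=1$ of Theorem 2(iii) shows that it saves little for pits as well.

Graphs with unrestricted auxiliary nodes are known as rectifier networks or OR-circuits; see [16]. The closest work of which we are aware is that of Bernstein et al. [6]. They use auxiliary nodes to shortcut the critical pairs in graphs built from lattice points in convex position, and they prove lower bounds in terms of the number of consecutive auxiliary nodes. We know of no published almost-linear representation for general convex cones.

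### 3.2. Sources of the Techniques

Covering a convex boundary by thin caps is standard in convex geometry and range searching; see [2]. Our way of forgetting information and later consulting it combines three known ideas. The first is Behrend's use of integer points on a sphere [4]. The second is interpolation of a low-degree polynomial along a line [3]. The third is catalytic computation, which borrows occupied memory and later restores it [7]. Cook and Mertz [12] combined the last two for tree evaluation. The path counting in Section 6 is of the kind used for connecting networks [18].

## 4. DECOMPOSITION OF THE CONE

### 4.1. Overview

We include an arc from each block to the block directly above it. It then suffices to connect $u$ to $u+p$ for the vectors $p=(x,y,\lceil f(x,y)\rceil)$ with $0<\max\{|x|,|y|\}<L$, without connecting any pair whose difference is outside $C$.

Treating the four quarter-turns of the profile separately, we assume $|y|\le x$. Vectors with $x<1/\gamma$ receive direct arcs, $O(n)$ in total. For the rest, fix a power of two $\rho\ge1/\gamma$ and consider the vectors with $\rho\le x<2\rho$. There are $O(\lambda)$ choices of $\rho$.

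We arrange these vectors in a few trees of clusters. A path from $u$ to $u+p$ descends a tree to the leaf containing $p$ and climbs back. It does not remember the branch that it took, so it may climb along another one. This is harmless because the sum of vectors from two sibling clusters lies well inside the cone. The main difficulty, resolved in Section 5, is that each step depends on the forgotten branch.

### 4.2. Boxes

The function $\phi(s)=f(1,s)$ is convex and $\kappa$-Lipschitz. Let $\phi'$ be its right derivative, and put
$$g_s(t)=\phi(t)-\phi(s)-\phi'(s)(t-s),\qquad\theta_s(\omega)=\phi'(s+\omega)-\phi'(s-\omega).$$
The *direction* of $p=(x,y,z)$ is $s=y/x$.

Let $V_j=2\kappa K^{-3j}$. Define $\omega_j=\omega_j(p)$ as the largest power of two $\omega\le1$ with $\omega^2\theta_s(\omega)\le V_j$, and let $\delta_j=V_j/\omega_j$. Then $\omega_0=1$ and $\frac12K^{-3/2}\omega_j\le\omega_{j+1}\le\omega_j$. Hence $K^{-3}\delta_j\le\delta_{j+1}\le\delta_j$. The definition also gives
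$$|\phi'(t)-\phi'(s)|\le\frac{\delta_j}{\omega_j},\quad 0\le g_s(t)\le|t-s|\frac{\delta_j}{\omega_j}\qquad\text{if }|t-s|\le\omega_j,\tag{1}$$
$$\theta_s(2\omega_j)>\frac{\delta_j}{4\omega_j}\qquad\text{if }\omega_j<1.\tag{2}$$

The *$s$-coordinates* of $h=(\xi,\eta,\zeta)$ are
$$\xi,\qquad\eta-s\xi,\qquad\zeta-\phi(s)\xi-\phi'(s)(\eta-s\xi).$$
If $\xi>0$ and $h$ has direction $t$, they equal
$$\big(\xi,\ \xi(t-s),\ e(h)+\xi g_s(t)\big).\tag{3}$$

Let $B_j(p)$ be the box of vectors whose $s$-coordinates are at most $\rho$, $\rho\omega_j$, and $\rho\delta_j$ in absolute value. Its volume is $8\rho^3V_j$, and $B_{j+1}(p)\subseteq B_j(p)$. We call $p$ *shallow at level $j$* if $e(p)\le\gamma\rho\delta_j$. In that case $p\in2B_j(p)$.

**Lemma 1.** *(i) If $0\le t\le1/2$ and $h\in tB_j(p)$, then $e(p+h)\ge e(p)-2t\rho\delta_j$.*

*(ii) If $p,p'$ have the same $\omega_j$ and their directions differ by at most $\gamma\omega_j$, then $B_j(p')\subseteq3B_j(p)$.*

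*(iii) If, in addition, both are shallow at level $j$ and $|x-x'|\le\gamma\rho$, then $p'-p\in3\gamma B_j(p)$.*

**Proof.** (i) The first $s$-coordinate of $p+h$ is at least $\rho/2$, and the second is at most $t\rho\omega_j$ in absolute value. So its direction is within $\omega_j$ of $s$. Its third coordinate is at least $e(p)-t\rho\delta_j$. By (1) and (3), that coordinate exceeds $e(p+h)$ by at most $t\rho\delta_j$.

(ii) Passing from $s'$-coordinates to $s$-coordinates adds $(s'-s)\xi$ to the second coordinate. To the third it adds
$$g_s(s')\xi+(\phi'(s')-\phi'(s))(\eta-s'\xi).$$
Now apply (1).

(iii) By (3), the $s$-coordinates of $p'-p$ are $x'-x$, $x'(s'-s)$, and $e(p')-e(p)+x'g_s(s')$. Apply (1) and $x'<2\rho$. ∎

### 4.3. Cluster Trees

Call $p$ *spanning at level $j$* if $6B_j(p)$ contains three linearly independent integer points. Every $p$ is shallow and spanning at level 0. Let $\ell(p)$ be the largest $\ell$ such that $p$ is both shallow and spanning at all levels $0,\dots,\ell$. By (F2), $K^{3\ell}=O(\rho^3)$, so
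$$\ell(p)\le k\quad\text{for an integer }k=O(\lambda/\log K).$$

The *level-$j$ interval* of $p$ is the half-open dyadic interval of length $\gamma\omega_j$ that contains its direction. These intervals are nested. Partition the vectors into *families* according to
$$\ell,\qquad\omega_1,\dots,\omega_{\ell+1},\qquad\lfloor x/(\gamma\rho)\rfloor,\qquad\text{the level-0 interval}.$$

Within a family, number the occupied level-$j$ intervals from left to right, for each $1\le j\le\ell$. Subdivide the family into *classes* according to these $\ell$ numbers modulo $10/\gamma$. There are $\lambda^{O(k)}$ classes in all.

Fix a class. A *level-$j$ cluster* is a nonempty set consisting of all its vectors with a given level-$j$ interval. The clusters of levels $0,\dots,\ell$ form a tree. In each level-$j$ cluster $Q$ choose a vector $c_Q$, and put
$$B_Q=3\gamma B_j(c_Q).$$
By Lemma 1, $Q\subseteq c_Q+B_Q$, and $B_{Q'}\subseteq3B_Q$ for each child $Q'$ of $Q$. By (F1) and (F2),
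$$|B_Q\cap\mathbb Z^3|=\Omega(\rho^3K^{-3j}),\qquad|12B_Q\cap\mathbb Z^3|=O(\rho^3K^{-3j}).\tag{4}$$

**Lemma 2.** *If $Q,Q'$ are distinct siblings, then $c_Q+c_{Q'}+2B_Q+2B_{Q'}\subseteq C$.*

**Proof.** Let $\omega,\delta$ be the parameters of their level. Write $c,c'$ for the two chosen vectors, with directions $s<s'$ and first coordinates $x,x'$. The numbers of their intervals differ by at least $10/\gamma$. The family therefore contains a vector whose direction $s''$ satisfies
$$s+4\omega\le s''\le s'-4\omega.$$
In particular $\omega<1$.

Let $\bar s$ be the direction of $c+c'$. By (2), one of
$$\phi'(\bar s)-\phi'(s''-2\omega),\qquad\phi'(s''+2\omega)-\phi'(\bar s)$$
is at least $\delta/(8\omega)$. In the first case, integration over $[s,s''-2\omega]$ gives $g_{\bar s}(s)\ge\delta/4$. In the second, integration over $[s''+2\omega,s']$ gives $g_{\bar s}(s')\ge\delta/4$. By (3),
$$e(c+c')=e(c)+e(c')+xg_{\bar s}(s)+x'g_{\bar s}(s')\ge\rho\delta/4.$$

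For $a\in2B_Q$ and $b\in2B_{Q'}$, superadditivity and Lemma 1(i) give
$$2e(c+c'+a+b)\ge e(c+c')+e(c+2a)+e(c'+2b)\ge\big(\tfrac14-48\gamma\big)\rho\delta>0.\qquad∎$$

**Lemma 3.** *The vectors of a level-$j$ cluster, $j\le\ell$, occupy $O(K)$ intervals of level $j+1$.*

**Proof.** Let $N$ be the number occupied. Clearly $N\le\omega_j/\omega_{j+1}$, so we may assume $\omega_{j+1}\le\omega_j/4$.

Pick a vector of the cluster in each occupied interval, and take the window of radius $2\omega_{j+1}$ about its direction. These windows have bounded overlap and lie within $\omega_j$ of the direction of $c_Q$. By (2), $\phi'$ increases by more than $V_{j+1}/(4\omega_{j+1}^2)$ across each window. Its total increase over this range is at most $V_j/\omega_j^2$. Therefore
$$N=O\big(K^3\omega_{j+1}^2/\omega_j^2\big)=O(K^3/N^2).\qquad∎$$

Thus a step down the tree has $O(K)$ alternatives but reduces the volume by $K^3$. This surplus will supply the memory borrowed in Section 5.

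**Lemma 4.** *Each nonleaf cluster $Q$ has a set $W_Q$ of $O(K^3\lambda)$ integer points such that $B_Q\cap\mathbb Z^3\subseteq W_Q+B_{Q'}$ for every child $Q'$.*

**Proof.** Sample independently and uniformly from $4B_Q\cap\mathbb Z^3$. Fix a child $Q'$ and an integer point $r\in B_Q$. By (4), a sample lies in $r-B_{Q'}$ with probability $\Omega(K^{-3})$. There are $L^{O(1)}$ pairs $(Q',r)$, so $O(K^3\lambda)$ samples serve them all with positive probability. ∎

We call the points of $W_Q$ *anchors*. It is essential that one set of anchors serves all the children.

### 4.4. The Leaves

Call a finite set $S$ *safe* if $S+2\operatorname{conv}(S-S)\subseteq C$.

**Lemma 5.** *Every leaf $Q$ is a union of $O(K^9)$ safe sets.*

**Proof.** First consider the vectors $p\in Q$ that are not shallow at level $\ell+1$. They satisfy $e(p)>\gamma K^{-3}\rho\delta_\ell$. Put $t=\gamma K^{-3}/24$, and cover $c_Q+B_Q$ by $O(K^9)$ translates of $tB_\ell(c_Q)$. Let $S$ be the set of these vectors in one translate. For $p\in S$ we have $2\operatorname{conv}(S-S)\subseteq12tB_\ell(p)$, so $S$ is safe by Lemma 1(i).

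The remaining vectors are shallow but not spanning at level $\ell+1$. Group them by their interval of that level, which gives $O(K)$ groups by Lemma 3. If $p,p'$ are in one group, then $p'\in2B_{\ell+1}(p')\subseteq6B_{\ell+1}(p)$. Hence the group lies in a plane through the origin.

All its vectors have positive first coordinate, so they are nonnegative combinations of at most two linearly independent members of the group. By Cramer's rule, each nonzero coefficient lies between $L^{-O(1)}$ and $L^{O(1)}$. Split the group into $O(\lambda^2)$ sets, in each of which either coefficient is always zero or is confined to an interval $[A,3A/2]$. Adding a point of $2\operatorname{conv}(S-S)$ to such a set $S$ leaves the coefficients nonnegative. So these sets are safe. ∎

**Lemma 6.** *For each nonempty safe subset $S$ of a leaf $Q$, there are sets $F_0,\dots,F_r$ of at most 125 integer vectors each such that*
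$$S\subseteq c_Q+F_0+\dots+F_r\subseteq C.$$
*Here $r=O(\lambda)$ is independent of $S$ and $Q$, and each partial sum $F_0+\dots+F_i$ lies in $5B_Q$.*

**Proof.** Choose $p\in S$ and put $F_0=\{p-c_Q\}$. Let $E=\operatorname{conv}(S-S)\subseteq2B_Q$ and $Z_i=2^{1-i}E\cap\mathbb Z^3$. For $i\ge1$, take a maximal subset $F_i$ of $Z_i$ in which no two distinct points differ by an element of $2^{-i}E$.

Comparing volumes in the span of $E$ gives $|F_i|\le5^3$. Maximality gives $Z_i\subseteq F_i+Z_{i+1}$. For a suitable $r=O(\lambda)$ we have $Z_{r+1}=\{0\}$. Thus $S-p\subseteq F_1+\dots+F_r\subseteq2E$, and all partial sums $F_1+\dots+F_i$ also lie in $2E$. The claims follow since $S$ is safe. ∎

## 5. THE CONSTRUCTION

### 5.1. The State

We build one procedure for each class. Its state contains three main kinds of data.

A *digit* $d$ names one of the $O(K)$ children of a cluster. Put $\sigma=\lambda^5$, and let $D$ be the least integer with $\sigma^D\ge K\sigma^3$. Then $\sigma^D<K\sigma^4$, $D\le\lambda$, and $kD=O(\lambda)$. The points of $\{0,\dots,\sigma-1\}^D$ have at most $D\sigma^2$ different Euclidean lengths. We may therefore assign to the digits distinct *codewords* $\chi(d)$ from this set, all of the same length.

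A *register* holds a vector in $\mathbb Z^D$. Its initial content lies in $\{0,\dots,\sigma^3-1\}^D$ and names an anchor. There are enough such vectors to fix a map onto $W_Q$ for each $Q$.

The *offset* at a level-$j$ cluster $Q$ is an integer point of $12B_Q$. It is stored as a string of $b_j=O(\lambda)$ bits, under an arbitrary numbering that depends on $Q$. By (4), we can take $b_0\ge b_1\ge\cdots$ with
$$2^{b_j}=O(\rho^3K^{-3j}).\tag{5}$$

### 5.2. Hidden Digits

Storing all the digits of a branch would be too expensive. We use the following operations on a register $R$.

**Hide $d$ in $R$.** Store the *checksum* $\langle\chi(d),R\rangle$ and erase $d$. We call the erased value the *true* digit.

**Read $R$.** Guess a digit $d^*$ and add $\chi(d^*)$ to $R$. The guess is not stored. The read is *truthful* if $d^*$ is the true digit.

**Recover from $R$.** Guess a digit $d'$ and subtract $M\chi(d')$ from $R$, where $M$ is the number of reads of $R$ since the digit was hidden. Reject unless $R$ is in its initial range and $\langle\chi(d'),R\rangle$ equals the checksum. Keep $d'$ and erase the checksum.

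The number $M$ is determined by the instruction sequence and need not be stored.

**Lemma 7.** *A recovery that guesses the true digit succeeds if and only if all intervening reads of the register were truthful. In that case it restores the register.*

**Proof.** If the reads guessed $d_1^*,\dots,d_M^*$, the checksum condition is
$$\sum_{i=1}^M\langle\chi(d),\chi(d_i^*)\rangle=M\|\chi(d)\|^2.$$
The codewords are distinct and have equal lengths. By the Cauchy–Schwarz inequality, the condition holds exactly when every $d_i^*=d$. The register is then restored. ∎

By the *visible data* we mean the state apart from the registers in which digits are currently hidden.

**Lemma 8.** *Any Boolean function of the true hidden digits and the visible data can be evaluated with $O(\sigma\lambda)$ reads of each register that hides a digit, and with an accumulator having $\lambda^{O(1)}$ values. The answer is correct whenever these reads are truthful, whatever the registers contained beforehand.*

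**Proof.** Let $G=\sigma kD$, and take a prime $q>G+1$ with $q=O(G)$. Fix the visible data. By interpolation in each variable, there is a polynomial $T$ over $\mathbb F_q$ of degree at most $G$ that takes the required value at every concatenation $\chi$ of codewords for the hidden digits.

Choose $\beta_1,\dots,\beta_{G+1}\in\mathbb F_q$ such that $h(0)=\sum_\tau\beta_\tau h(1/\tau)$ for every univariate polynomial $h$ of degree at most $G$. For $\tau=1,\dots,G+1$, read each register that hides a digit once. Then add $\beta_\tau T(\mathbf R/\tau)$ to the accumulator, where $\mathbf R$ is the concatenation of these registers modulo $q$. This term is a function of the current time and state.

If the reads are truthful, then $\mathbf R=\mathbf R_0+\tau\chi$ in round $\tau$, where $\mathbf R_0$ is the starting content. Starting from zero, the accumulator ends at
$$\sum_\tau\beta_\tau T(\chi+\mathbf R_0/\tau)=T(\chi).$$
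We reject if the result is neither 0 nor 1. ∎

A *shift by $h$ from $B$ to $B'$* replaces the code of an offset $a\in B$ by the code of $a+h\in B'$. It rejects if the code is invalid or either membership fails. The vector $h$, the two boxes, and their numberings may depend on the true hidden digits and on the visible data other than the offset. If these data name a nonexistent object, the shift rejects.

A shift is a partial injection on bit strings. Pad the codes with zeros to a common length, and extend the injection to a permutation. We test membership in its domain by Lemma 8. We then perform the switches of (F3), using Lemma 8 to decide each flip, and discard any padding. Thus a shift takes $O(\lambda)$ evaluations, and it acts as specified whenever its reads are truthful.

### 5.3. The Procedure

Let $Q_0$ be the root. The box $B_{Q_0}$ contains the cube $[-\gamma\rho,\gamma\rho]^3$. So there is a grid $W$ of $O((L/\rho)^3)$ integer points such that $W+B_{Q_0}$ contains every sum of two blocks.

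Below, $Q_j$ is the cluster named by $d_1,\dots,d_j$, and $c_j=c_{Q_j}$. The anchor $w_j\in W_{Q_{j-1}}$ is the one named by register $R_j$. These symbols serve only to specify the shifts and are not stored.

**Procedure traverse** ($u$)

1. Guess $w_0\in W$. Set the offset to $2u+c_0-w_0$, and reject unless it lies in $2B_{Q_0}$.
2. {*Descent*} For $j=1,\dots,\ell$:
   - Guess $d_j$ and the initial content of $R_j$.
   - Shift by $c_j-c_{j-1}-w_j$ from $2B_{Q_{j-1}}$ to $2B_{Q_j}$.
   - If $j\ge2$, hide $d_{j-1}$ in $R_j$.
3. {*Leaf*} Guess the index of one of the safe sets of $Q_\ell$ from Lemma 5. For $i=0,\dots,r$, guess the index of a vector $h\in F_i$, shift by $2h$ within $12B_{Q_\ell}$, and erase that index. Finally, erase the index of the safe set.
4. {*Ascent*} For $j=\ell,\dots,1$:
   - If $j\ge2$, recover a digit from $R_j$ and use it as $d_{j-1}$ from now on.
   - Shift by $c_j-c_{j-1}+w_j$ from $2B_{Q_j}$ to $2B_{Q_{j-1}}$.
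   - Erase $d_j$ and $R_j$.
5. Decode the offset $b$. Return $v=(w_0+b+c_0)/2$ if it is a block, and reject otherwise.

**Lemma 9.** *If $p$ belongs to the class and $u,u+p$ are blocks, then some run from $u$ returns $u+p$.*

**Proof.** Follow the branch containing $p$, with truthful reads and recoveries. By the choice of $W$ and Lemma 4, we can choose the anchors so that
$$r_j=2u+p-(w_0+\dots+w_j)\in B_{Q_j}\qquad(0\le j\le\ell).$$

During the descent, the offset at level $j$ is $r_j+c_j-p\in2B_{Q_j}$. By Lemmas 5 and 6, Step 3 can add $2(p-c_\ell)$ while staying in $12B_{Q_\ell}$. During the ascent, the offset at level $j$ is then $r_j+p-c_j\in2B_{Q_j}$. Step 5 returns $u+p$. ∎

**Lemma 10.** *If any run from $u$ returns $v$, then $v-u\in C$.*

**Proof.** Write $d_j$ for the digits guessed in the descent and $d'_j$ for those used in the ascent. The last digit is never hidden, so it is the same in both.

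Suppose first that all digits agree. By Lemma 7, all reads are truthful and all registers are restored. Every shift therefore acts as specified, and the anchors cancel. This gives $v-u\in c_\ell+F_0+\dots+F_r\subseteq C$.

Otherwise, let $i$ be the first index with $d_i\ne d'_i$. By Lemma 7, all reads of $R_2,\dots,R_i$ are truthful and these registers are restored. The register $R_1$ never hides a digit. A shift with index $j\le i$, in either the descent or the ascent, reads only $R_2,\dots,R_{j-1}$. Hence all these shifts act as specified, and they use the same anchors $w_1,\dots,w_i$ in both directions.

Let $Q$ and $Q'$ be the children of $Q_{i-1}$ named by $d_i$ and $d'_i$. Let $a$ be the offset just after the $i$th descending shift, and $b$ the offset just before the ascending shift with index $i$. These two shifts check that $a\in2B_Q$ and $b\in2B_{Q'}$, regardless of what happened between them. Summing the shifts gives
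$$2u=w_0+\dots+w_i+a-c_Q,\qquad 2v=w_0+\dots+w_i+b+c_{Q'}.$$
Thus $2(v-u)=c_Q+c_{Q'}-a+b$, which lies in $C$ by Lemma 2. ∎

### 5.4. The Size of the Graph

**Proof of Theorem 1.** Take the vertical and direct arcs of Section 4.1, together with the graphs of all the procedures on disjoint sets of auxiliary nodes. Since $C$ is closed under addition, Lemmas 9 and 10 show that this graph represents the model.

A procedure performs $O(\lambda)$ shifts, and hence $O(\lambda^2)$ evaluations. It has $\lambda^{O(1)}$ instructions and reads each register $O(\sigma\lambda^3)$ times. In any run, a register coordinate therefore grows by $O(\sigma^2\lambda^3)\le\sigma^3/\lambda$. The number of possible contents of one register is at most
$$\big(\sigma^3(1+1/\lambda)\big)^D=K^3\lambda^{O(1)}.$$

When $j\ge1$ registers are in use, the offset has at most $b_{j-1}$ bits. By (5), the number of possible values of $w_0$, the registers, and the offset is at most
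$$O\big((L/\rho)^3\big)\cdot\big(K^3\lambda^{O(1)}\big)^j\cdot O\big(\rho^3K^{-3(j-1)}\big)\le nK^3\lambda^{O(k)}.$$
With no registers in use, it is $O(n)$.

The checksums contribute a factor $\lambda^{O(k)}$. The rest of the state consists of at most two digits, two indices, and the accumulator, which contribute $K^{O(1)}$. Each instruction has $K^{O(1)}$ successors per state. In Step 1, only $O(1)$ choices of $w_0$ pass the test for each block.

Summing over the quarter-turns, scales, and classes gives
$$nK^{O(1)}\lambda^{O(k)}=n\cdot2^{O(\sqrt{\lambda\log\lambda})}$$
nodes and arcs. ∎

**Corollary 1.** *If each block is assigned one of $J$ profiles satisfying the hypothesis of Theorem 1, the pits can be described by a graph with $Jn^{1+o(1)}$ arcs.*

**Proof.** Take the union of the $J$ graphs. Keep an arc leaving a block only if it comes from the graph of that block's profile. ∎

## 6. LOWER BOUNDS

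### 6.1. Critical Pairs

In this section $C$ is the circular $45^\circ$ cone. Let $P$ consist of the primitive Pythagorean vectors
$$p=(a^2-b^2,\ 2ab,\ a^2+b^2),$$
where $0<b<a\le\sqrt{L/8}$ and $a,b$ are coprime and of opposite parity. Such pairs have positive density, so $|P|=\Theta(L)$. Associate with $p$ the *ratio* $s=b/a$ and the *size* $X=2a^2$. Ratios of distinct vectors differ by at least $1/L$.

Let $U$ be the set of $\Theta(n)$ blocks with all coordinates at most $L/2$. The pairs $(u,u+p)$ with $u\in U$ and $p\in P$ are *critical*. We call $u$ the *tail* and $u+p$ the *head*.

Fix a representing graph with $m$ arcs, and a simple path for each critical pair. Each $p\in P$ is primitive and spans an extreme ray of $C$. Hence the path has no block in its interior.

**Lemma 11.** *Every node lies on at most $2|P|$ of the chosen paths.*

**Proof.** If the paths of $(u,u+p)$ and $(u',u'+p)$ meet, then $p\pm(u'-u)\in C$. Extremality and primitivity give $u'-u\in\{0,\pm p\}$. So at most two paths with a given $p$ pass through one node. ∎

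**Lemma 12.** *Fix a node. Each critical pair whose path passes through it can be charged to its tail or its head so that no block is charged more than $O(\log L)$ times.*

**Proof.** Consider only pairs whose paths pass through the node. Let $(u,v)$ be such a pair, with vector $p$, ratio $s$, and size $X$. Take the least and greatest ratios among pairs with tail $u$, and likewise among pairs with head $v$. Let $\mu$ be the smallest distance from $s$ to these four extremes. Charge the pair to an end at which $\mu$ is attained.

By symmetry, it suffices to count the charges to a tail $u$. At most two of them have $\mu=0$.

Suppose $\mu>0$, and let $(u,v_1)$ be another pair, with data $p_1,s_1,X_1$ and $|s_1-s|\le\mu$. We claim that $X_1>X$. By the definition of $\mu$, there is a pair $(u_2,v)$, with data $p_2,s_2,X_2$, such that $s_1$ lies between $s$ and $s_2$, possibly at $s_2$. The paths meet, so
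$$v_1-u_2=p_1+p_2-p\in C.$$
At this vector, the form $z^2-x^2-y^2$ has the value
$$X_1X_2(s_2-s_1)^2-XX_1(s_1-s)^2-XX_2(s_2-s)^2.$$
This would be negative if $X_1\le X$, which proves the claim.

Now suppose that two pairs are charged to $u$ through the same extreme, and that both values of $\mu$ lie in $[2^i,2^{i+1})$. Their ratios differ by less than $2^i$. By the claim, each has larger size than the other, which is impossible. Since $1/L\le\mu\le1$, there are only $O(\log L)$ values of $i$. ∎

### 6.2. A Common Slope

**Proof of Theorem 2.** (i) Without auxiliary nodes, each of the $\Theta(nL)$ critical pairs must be an arc.

(ii) For each chosen path, add up the outdegrees of its nodes. By Lemma 11, the total over all paths is at most $2|P|m$. The same holds for indegrees. Put $\Delta=8m/|U|$, which is at least 8 because every block of $U$ has an outgoing arc. By Markov's inequality, both degree sums are at most $\Delta$ for at least half of the $|U||P|$ paths. Call these paths *light*.

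Give a walk the weight $\prod1/\operatorname{outdeg}(\nu)$, where $\nu$ ranges over its nodes other than the last. The walks of length $i$ from a fixed node have total weight at most 1. An initial segment of length $i$ of a light path has weight at least $\max\{2^{-\Delta},\Delta^{-i}\}$. The number of distinct such segments from one tail is thus at most
$$\min\{2^\Delta,\Delta^i\}.\tag{6}$$
The same bound holds for final segments with a given head.

A light path has at most $\Delta$ arcs, and some tail has at least $|P|/2$ light paths. Therefore $|P|/2\le\Delta2^\Delta$, which gives $\Delta=\Omega(\log L)$.

(iii) Put $h=\lfloor t/2\rfloor+1$. Each chosen path has at most $t+1\le2h$ arcs, so it has a *middle node* within $h$ arcs of both ends. Charge each light path to one of its ends, as prescribed by Lemma 12 at its middle node.

By (6), the light paths with a given tail, or with a given head, have at most $2\Delta^h$ different middle nodes. Each block therefore receives $O(\Delta^h\log L)$ charges. There are $\Omega(nL)$ light paths, so $\Delta^h=\Omega(L/\log L)$. ∎

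### 6.3. Slopes That Vary from Block to Block

**Proof of Theorem 3.** For $p\in P$, let $\hat p$ be the unit vector in the direction of its horizontal part. Decrease $\epsilon$ so that $(1+\epsilon)\langle\hat p,\hat p'\rangle\le1$ for distinct $p,p'\in P$. For $P'\subseteq P$, let $f_{P'}(x,y)$ be the maximum of $\sqrt{x^2+y^2}$ and the linear functions
$$(1+\epsilon)\langle\hat p,(x,y)\rangle,\qquad p\in P\setminus P'.$$
This is a profile within the stated bounds, and its cone meets $P$ exactly in $P'$.

Give each $u\in U$ a profile $f_{P_u}$, and give the other blocks the circular profile. All the cones lie in $C$, so a chain of precedences from $u$ to $u+p$, with $p\in P$, consists of a single step. Hence the smallest pit containing $u$ contains $u+p$ exactly when $p\in P_u$. The choices of the sets $P_u$ thus give $2^{|U||P|}=2^{\Omega(n^{4/3})}$ different collections of pits.

Ignoring isolated auxiliary nodes and the names of the others, there are at most $(n+2m+1)^{2m}$ graphs with at most $m$ arcs. Some choice therefore requires $m=\Omega(n^{4/3}/\log n)$. ∎

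## 7. CONCLUSIONS

The graph of immediate successors can be larger than necessary by a factor of $n^{1/3-o(1)}$. An almost-linear graph exists whenever all blocks share a convex cone of bounded steepness. In general, it needs an unbounded number of auxiliary layers, and it cannot be achieved when the cone varies freely from block to block. Since maximum flow with polynomially bounded integer capacities now takes nearly linear expected time [19], the size of the graph determines the cost of this approach up to logarithmic factors.

The results are asymptotic, and the construction is not practical at the sizes of current block models. It remains open where the worst case over convex profiles lies between $n\log n$ and $n\cdot2^{O(\sqrt{\log n\log\log n})}$.
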